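\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{Feedback elimination from trap counts in a sterile insect technique
model: a sharp memory threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback laws for the sterile insect technique (SIT) are usually designed as if
the number of wild males could be read exactly. Traps, however, catch
individuals, and they fall silent long before the population is extinct. We
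study an individual-based SIT model in which each wild male is trapped at a small
rate $1/N$, while the sterile males remain a continuous variable. Suppose that
each capture adds $gN$ sterile males, which are maintained for $d\log N$ days and
then decay at rate $\mu$. Let $1/\rho$ be the longer of the mean durations of the
aquatic stage and of the fertilized female stage. We prove that the elimination
time is $N^{\Gamma+o(1)}$ in probability, with an explicit exponent $\Gamma$ that
is positive exactly when $d+1/\mu<1/\rho$. We assume a large fixed gain $g$, an
ordering of the stage durations that the usual parameter values satisfy, a
carrying capacity at least of order $N$, and an established initial population of
polynomial size. The lower bound holds for every law, linear or not, that forgets
captures this fast. For example, the law $u=gM$ stabilizes the differential model
globally and exponentially, but with the usual parameters it needs a time
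$N^{2+o(1)}$ when it is driven by captures. For $d=0$ and $\mu<\rho$, the mean
elimination time is logarithmic, and the mean total release is at most a constant
times the sum of $N$ and the initial population size.
\end{abstract}

\noindent\textbf{Keywords:} sterile insect technique; output feedback; observer;
trap counts; extinction time; individual-based model; stopping rule

\section{Introduction}

In a SIT campaign, sterilized males are released so that wild females lay eggs
that do not hatch. The purpose of feedback is to let the releases shrink together
with the wild population. Many laws that do so are now known to stabilize the
extinction equilibrium of a differential model. They include impulsive laws based
on sparse measurements \cite{BCDV}, backstepping laws \cite{ABAC,CR}, linear laws
\cite{AB25}, laws built on interval observers \cite{Bliman}, and laws for
reaction--diffusion models \cite{ABAC2}. A model-free design is proposed in
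\cite{JAF}.

Our starting point is the work of Agbo Bidi \cite{AB}, which is motivated by the
control of a population that is already close to extinction. Since males can be
counted in traps, that work builds an observer from the male densities, for an
infinite carrying capacity, and couples it with a backstepping law. Its main
conclusion is that estimated states can replace the true ones without loss of
global exponential stability.

Near extinction, however, a trap does not deliver a density. It delivers isolated
captures, and then nothing at all while many insects are still alive. We ask which
laws eliminate the population from these data, and how long they take. Ecologists
have studied how many empty traps justify a declaration of eradication
\cite{BH,Regan}. There is also a mathematical theory of extinction times of
uncontrolled populations \cite{HJK}, and of stochastic SIT models with a constant
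release rate \cite{HD}. To our knowledge, the elimination time of a SIT model in
closed loop with random captures has not been determined before.

We keep the compartments and the rates of \cite{AB}, count the wild insects one by
one, and let each wild male be trapped at rate $1/N$, where $N$ is large. The
memory of a release law is described by two numbers: the effect of a capture is
held for $d\log N$ days and then fades at rate $\mu$. Let $\rho$ be the smaller of
the exit rates of the aquatic stage and of the fertilized female stage, and put
\begin{equation}\label{Gamma}
q=\Big(1-\frac{\rho}{\mu}\Big)_+,\qquad a_0=1,\quad a_{j+1}=qa_j-\rho d,\qquad
\Gamma=\Gamma(\mu,d)=\sum_{j\ge1}(a_j)_+ .
\end{equation}
Then $\Gamma(\mu,0)=(\mu/\rho-1)_+$, and
\begin{equation}\label{threshold}
\Gamma>0\quad\Longleftrightarrow\quad d+\frac1\mu<\frac1\rho .
\end{equation}
Under the assumptions of Section~\ref{sec:model}, we prove that every law with at
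most this memory needs a time $N^{\Gamma-o(1)}$ to eliminate an established
population, with probability tending to one. We also prove that an explicit law
with a large fixed gain achieves the exponent $\Gamma$. Its mean elimination time
is logarithmic when $d+1/\mu>1/\rho$. For $d=0$, the deterministic version of this
law is globally exponentially stabilizing on both sides of the threshold. So
stability of the differential model does not decide whether a feedback eliminates
the insects quickly.

The exponent has the following heuristic explanation when $d=0$ and $\mu>\rho$.
Suppose that a capture occurs when the population has size $N^{1-a}$. The sterile
males then decay from about $N$ at rate $\mu$, and the wild insects decay at rate
$\rho$. The two numbers meet at $N^{1-a/q}$. There the population rebounds, unless
another male happens to be caught. To reach size one, captures are therefore
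needed at the sizes $\dots,N^{1-q^2},N^{1-q}$. This has probability about
$N^{-(q+q^2+\cdots)}=N^{-\Gamma}$.

After the description of the model, the argument has three steps.
Section~\ref{sec:law} defines the feedback law and shows that it brings the
population down to order $N$. Section~\ref{sec:lower} proves the lower bound and
applies it to observer-based controllers. Section~\ref{sec:upper} proves the
matching upper bound and estimates the number of males released.

\section{Mosquito population dynamics and trap counts}\label{sec:model}

The compartments are the aquatic stage $E$, the wild males $M$, the young females
$Y$, the fertilized females $F$, the females $U$ mated with sterile males, and the
sterile males $M_s$. With $p=M/(M+M_s)$, the differential model of \cite{AB},
which comes from \cite{EY,ADL}, is
\begin{equation}\label{ode}
\begin{aligned}
\dot E&=\beta_EF(1-E/K)-(\nu_E+\delta_E)E, &\qquad \dot F&=\eta_1pY-\delta_FF,\\
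\dot M&=(1-\nu)\nu_EE-\delta_MM, & \dot U&=\eta_2(1-p)Y-\delta_UU,\\
\dot Y&=\nu\nu_EE-\big(\eta_1p+\eta_2(1-p)+\delta_Y\big)Y, &
\dot M_s&=u-\delta_sM_s .
\end{aligned}
\end{equation}
All rates are positive and $0<\nu<1$. As in \cite{AB}, we assume
\begin{equation}\label{H0}
\mathcal R_0=\frac{\eta_1\beta_E\nu\nu_E}{\delta_F(\nu_E+\delta_E)(\eta_1+\delta_Y)}>1,
\qquad \eta_2\le\eta_1,\qquad \delta_M\le\delta_s .
\end{equation}
We add the assumption
\begin{equation}\label{H1}
\rho:=\min\{\delta_F,\nu_E+\delta_E\}<\delta_M<\eta_2+\delta_Y .
\end{equation}
For the parameter values of \cite{AB}, it reads $0.04<0.1<0.74$.

\subsection{The individual-based model}

From now on $x=(E,M,Y,F)\in\mathbb N^4$ counts individuals, and $|x|=E+M+Y+F$. We
leave out $U$, because these females do not reproduce and do not act on the other
compartments. The transitions are the following, with $p=0$ when $M=0$.
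\begin{center}
\begin{tabular}{lll}
\hline
Event & Change & Rate\\
\hline
oviposition & $E+1$ & $\beta_EF(1-E/K)_+$\\
emergence of a male & $E-1,\ M+1$ & $(1-\nu)\nu_EE$\\
emergence of a female & $E-1,\ Y+1$ & $\nu\nu_EE$\\
fertile mating & $Y-1,\ F+1$ & $\eta_1pY$\\
sterile mating & $Y-1$ & $\eta_2(1-p)Y$\\
death in $E$, $Y$ or $F$ & $E-1$, $Y-1$ or $F-1$ & $\delta_EE$, $\delta_YY$ or $\delta_FF$\\
capture of a male & $M-1$ & $M/N$\\
other death of a male & $M-1$ & $(\delta_M-1/N)M$\\
\hline
\end{tabular}
\end{center}
To construct the process, we give each individual independent Poisson clocks. The
oviposition clocks have rate $\beta_E$, the mating clocks have rate $\eta_1$, and
both are thinned. The rates grow at most linearly in $|x|$, so there is no
explosion.

A \emph{release law} is a nonnegative input $u$, possibly with pulses, that is
adapted to the history of the process. The sterile males remain a real variable,
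right-continuous in time, that obeys the last equation of \eqref{ode}. We denote
by $\mathcal C$ the total number of sterile males released, including $M_s(0)$.
The elimination time is
\[
\tau=\inf\{t\ge0:\ x(t)=0\}.
\]
Let $t_1<t_2<\cdots$ be the capture times and $\Pi(t)$ their number up to time $t$.
The intensity of $\Pi$ is $M/N$, so the signal $N\,d\Pi$ takes the place of the
output $M\,dt$ of \cite{AB}. For a given $\mu>0$ we set
\begin{equation}\label{S}
S(t)=N\sum_{t_i\le t}e^{-\mu(t-t_i)},\qquad \ell=\log N .
\end{equation}

We fix a small $c_0\in(0,1)$ and assume throughout that
\begin{equation}\label{H2}
c_0N\le K\le+\infty .
\end{equation}
Thus the uncontrolled population is large enough to be seen in the traps. We call
the initial state $x_0$ \emph{established} if $|x_0|\ge c_0N$ and each coordinate
of $x_0$ is at least $c_0|x_0|$. If $K$ is finite and $K/N$ is bounded below, the
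rounded persistence equilibrium of \eqref{ode} is established for $c_0$ small.

The letters $c$ and $C$ denote positive constants that may change from line to
line. They may depend on all fixed parameters, but never on $N$, $K$ or $x_0$. We
always take $N$ large enough. For a function $f(x,S)$, let $\LL f$ be the sum over
all transitions of the rate times the increment of $f$, minus
$\mu S\,\partial_Sf$. Then $f-\int\LL f\,dt$ is a local martingale. For a linear
form of $x$, $\LL f$ is the derivative along \eqref{ode}, with $(1-E/K)_+$ in
place of $1-E/K$. The estimates that we derive from $\LL$ and from the clocks can
be restarted at a stopping time, conditionally on the past.

\subsection{Estimates that hold for every release law}

Let $R$ count the slowest of the two stages $E$ and $F$. That is, $R=F$ if
$\delta_F<\nu_E+\delta_E$, $R=E$ if $\delta_F>\nu_E+\delta_E$, and $R=E+F$ in case
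of equality. Whatever the releases,
\begin{equation}\label{LR}
\LL R\ge-\rho R .
\end{equation}
The deterministic form of this speed limit is noted in \cite[Remark 2]{Bliman}.

\begin{lemma}\label{lem:linear}
\begin{enumerate}
\item[(i)] For each $\rho'\in(0,\rho)$ there is a linear form $z\ge|x|$ such that
$\LL z\le-\rho'z+CpY$.
\item[(ii)] There are $\rho_1>\rho$ and a linear form $\tilde z\ge|x|$ such that
$\LL\tilde z\le-\rho_1\tilde z+CR$.
\item[(iii)] There are $r>0$ and a linear form $Z$ of $(E,Y,F)$, with positive
coefficients, such that $\LL Z\ge rZ-C(1-p)Y-CZ^2/K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a nonnegative vector $v$ we have
\begin{multline*}
\LL(v\cdot x)\le\big[\nu_E(v_M+v_Y)-(\nu_E+\delta_E)v_E\big]E-\delta_Mv_MM\\
+\big[\eta_1pv_F-(\eta_2+\delta_Y)v_Y\big]Y+\big[\beta_Ev_E-\delta_Fv_F\big]F .
\end{multline*}
For (i), take $v_M=v_Y=1$, then $v_E$ large, then $v_F$ large.

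For (ii), choose $\rho_1>\rho$ smaller than each of the rates $\nu_E+\delta_E$,
$\delta_M$, $\eta_2+\delta_Y$, $\delta_F$ that differs from $\rho$. The
coefficient of a compartment counted in $R$ needs no condition. If
$\delta_F=\rho$, take $v_M=v_F=1$, then $v_Y$ large, then $v_E$ large. Otherwise
take $v_M=v_E=1$, then $v_F$ large, then $v_Y$ large.

For (iii), since $\mathcal R_0>1$, some $r>0$ satisfies
\[
(r+\nu_E+\delta_E)(r+\eta_1+\delta_Y)(r+\delta_F)=\eta_1\beta_E\nu\nu_E .
\]
This $r$ is the Perron eigenvalue of the equations for $(E,Y,F)$ with $p=1$ and
$K=+\infty$. Take the coefficients of $Z$ from a positive left eigenvector. The
true drift differs from this linear one by at most $C(1-p)Y+CEF/K$.
\end{proof}

The next lemma controls the proportions between the compartments. Put
\[
h_1=Y-\Lambda M,\qquad h_2=\tilde z-\Lambda R ,
\]
where $\Lambda$ is a large constant. We take it so large that $h_1,h_2\le0$ at
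every established state.

\begin{lemma}\label{lem:cone}
If $\Lambda$ is large enough, there are $\lambda,b_1>0$ such that, for $i=1,2$
and every $T>0$,
\begin{equation}\label{cone}
\PP\Big(\sup_{t\le T}h_i(t)>\ell^2\Big)\le\big(e^{\lambda h_i(0)}+CT\big)e^{-\lambda\ell^2}.
\end{equation}
Moreover, $H=\lambda^{-1}\log(1+e^{\lambda h_1})$ satisfies
$(h_1)_+\le H\le(h_1)_++C$ and
\begin{equation}\label{LH}
\LL H\le-b_1H+C,\qquad \LL Z\ge rZ-C\big(M_s+H+Z^2/K\big).
\end{equation}
\end{lemma}

\begin{proof}
Choose $b_1\in(\delta_M,\eta_2+\delta_Y)$ and $b_2\in(\rho,\rho_1)$. For $\Lambda$
large, the table of rates, \eqref{LR} and Lemma~\ref{lem:linear}(ii) give
\begin{equation}\label{Lh}
\LL h_1\le-b_1h_1-c(E+M+Y),\qquad \LL h_2\le-b_2h_2-c|x| .
\end{equation}
The jumps of $h_1$ and $h_2$ are bounded. Their total rates are at most
$C(E+M+Y)$ and $C|x|$ respectively. Since $e^y-1\le y+y^2$ for $|y|\le1$, for
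small $\lambda$ we obtain
\[
\LL e^{\lambda h_i}\le-b_i\lambda h_ie^{\lambda h_i}\le b_i .
\]
Hence $e^{\lambda h_i(t)}+b_i(T-t)$ is a nonnegative supermartingale on $[0,T]$,
and the maximal inequality gives \eqref{cone}.

By concavity of the logarithm,
$\LL H\le-b_1h_1e^{\lambda h_1}/(1+e^{\lambda h_1})$. The first inequality in
\eqref{LH} follows because $\log(1+e^y)-ye^y/(1+e^y)\le\log2$ for all real $y$.
The second follows from Lemma~\ref{lem:linear}(iii), since $Y\le\Lambda M+H$ and
$(1-p)M\le M_s$.
\end{proof}

\section{Global suppression by a feedback law}\label{sec:law}

Fix $\mu\in(0,\delta_s]$, $d\ge0$ and a gain $g\ge1$. Put
\[
D=d\log N,\qquad k(t)=e^{-\mu(t-D)_+}.
\]
We start with $M_s(0)=0$. At each capture we release $gN$ sterile males. Between
captures we release at the nonnegative rate
$gN\sum_{t_i\le t}(\dot k+\delta_sk)(t-t_i)$. This law uses only the capture
times, and it produces
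\begin{equation}\label{law}
M_s(t)=gN\sum_{t_i\le t}k(t-t_i),\qquad\text{so that}\qquad
gS\le M_s\le gN^{\mu d}S .
\end{equation}
For $\mu=\delta_s$, all releases stop $D$ days after the last capture. For $d=0$,
the law is obtained by substituting $N\,d\Pi$ for $M\,dt$ in the linear feedback
\begin{equation}\label{detlaw}
u=gM+(\delta_s-\mu)M_s .
\end{equation}

\begin{proposition}\label{prop:W}
There is $g_1\ge1$ such that the following holds for every $g\ge g_1$.
\begin{enumerate}
\item[(i)] Under \eqref{law}, there is a function $W(x,S)$ such that
$c(|x|+S)\le W\le C(1+|x|+S)$ and
\begin{equation}\label{LW}
\LL W\le-cW+C+CM\one_{\{|x|\le g_1N\}} .
\end{equation}
In particular, $\EE|x(t)|\le C(|x_0|e^{-ct}+N)$.
\item[(ii)] The origin is globally exponentially stable in $[0,+\infty)^6$ for
system \eqref{ode} with the feedback \eqref{detlaw}. Here $p$ may take any value
in $[0,1]$ when $M=M_s=0$.
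\end{enumerate}
\end{proposition}

Part (ii) serves as a comparison. Linear laws for the model without young females
are studied in \cite{ABAC,AB25}. As in the backstepping proofs of \cite{ABAC,AB},
we add a rational term of degree one to a linear Lyapunov function.

\begin{proof}
Take $z$ from Lemma~\ref{lem:linear}(i) with $\LL z\le-\frac\rho2z+c_1pY$. Put
$y=g_1S$, so that $y\le M_s$. Put $\Phi=z^2/(z+y)$, with $\Phi=0$ when $z=0$. We
have $0\le\partial_z\Phi\le1$ and $0\le-y\,\partial_y\Phi\le z$. A capture lowers
$z$ and raises $y$ by $g_1N$. Therefore, for $z>0$,
\begin{equation}\label{LPhi}
\LL\Phi\le c_2z-\frac{g_1Mz^2}{(z+y)(z+y+g_1N)},
\end{equation}
where $c_2$ does not depend on $g_1$. Set
\[
\kappa=\frac{\rho}{8c_2},\qquad\theta=\frac{8c_1}{\rho},\qquad
g_1=1+\frac{c_1\Lambda(1+\theta)(2+\theta)}{\kappa}.
\]
If $y\ge\theta z$, then $p\le1/\theta$ and $c_1pY\le\rho z/8$. If $y<\theta z$, we
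use $pY\le\Lambda M+H$. If in addition $z\ge g_1N$, then $\kappa$ times the
fraction in \eqref{LPhi} is at least $c_1\Lambda M$. In all cases,
\[
\LL(z+\kappa\Phi)\le-\tfrac\rho4z+c_1H+c_1\Lambda M\one_{\{z<g_1N\}} .
\]
Since $\LL S=M-\mu S$ and $\Phi\le z$, inequality \eqref{LW} holds for
\[
W=z+\kappa\Phi+\frac\rho8S+\frac{2c_1}{b_1}H .
\]

For (ii), put $S=M_s/g$, so that $\dot S=M-\mu S$. Replace $H$ by $(h_1)_+$, whose
derivative is at most $-b_1(h_1)_+$ almost everywhere by \eqref{Lh}. Inequality
\eqref{LPhi} holds for $\dot\Phi$ with $N=0$. The same computation then gives
$\dot W\le-cW$, and $W$ is now comparable to $|x|+M_s$. Finally,
$\dot U\le\eta_2Y-\delta_UU$.
\end{proof}

\section{Lower bounds on the elimination time}\label{sec:lower}

In this section the release law is arbitrary. It may be nonlinear or time-varying,
and it may even use the full state. Only its memory is restricted.

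\begin{theorem}\label{thm:lower}
Assume \eqref{H0}, \eqref{H1} and \eqref{H2}. Let $\mu>0$ and $d\ge0$ satisfy
$d+1/\mu<1/\rho$, and let $G,\varepsilon>0$. Suppose that $x_0$ is established and
that, almost surely,
\begin{equation}\label{forget}
M_s(t)\le GN^{\mu d}\big(|x_0|e^{-\mu t}+S(t)\big)\qquad\text{for all }t\ge0 .
\end{equation}
Then $\PP(\tau\le N^{\Gamma-\varepsilon})\to0$ as $N\to\infty$, uniformly in $K$,
$x_0$ and the law.
\end{theorem}

The term $|x_0|e^{-\mu t}$ allows an initial release proportional to the initial
population. We first show that a population that is not too small follows its
drift. Let
\[
\zeta=\inf\{t\ge0:\ R(t)\le\ell^3\}\le\tau .
\]

\begin{lemma}\label{lem:good}
Fix $P,\gamma>0$ and put $T=N^P$. There is $\varepsilon_0\in(0,1)$ with the
following property. For every release law and every established $x_0$, with
probability $1-o(1)$, we have for all $0\le s\le t\le\zeta\wedge T$:
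\begin{enumerate}
\item[(a)] $|x(t)|\le CR(t)$;
\item[(b)] $R(t)\ge cR(s)e^{-(\rho+\gamma)(t-s)}$;
\item[(c)] if $M_s\le\varepsilon_0R$ and $R\le\varepsilon_0K$ on $(s,t)$, then
$R(t)\ge cR(s)e^{r(t-s)/2}$;
\item[(d)] if $\mu>\rho+\gamma$, then $|x_0|e^{-\mu t}+S(t)\le C(N\ell^2+R(t))$.
\end{enumerate}
The term $o(1)$ is uniform in $K$, $x_0$ and the law.
\end{lemma}

\begin{proof}
Stop the process at $\zeta\wedge T$, or earlier if $h_1$ or $h_2$ exceeds
$\ell^2$. By \eqref{cone}, the probability that this happens by time $T$ is
$o(1)$. Up to the stopping time, $R\ge\ell^3-1$ and $|x|\le\Lambda R+\ell^2+C$.
This gives (a), and shows that $R$, $Z$ and $|x|$ are comparable.

Let $Q$ be $R$ or $Z$. The jumps of $\log Q$ have size at most $C/R$ and total
rate at most $CR$. Hence $\LL\log Q=\LL Q/Q+O(\ell^{-3})$. The martingale part of
the stopped process $\log Q$ has jumps at most $C\ell^{-3}$, and its predictable
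quadratic variation grows by at most $C\ell^{-3}$ per unit time.

We use Bernstein's inequality in the following form \cite[Lemma 2.1]{vdG}. If a
martingale starts at $0$, has jumps bounded by $b$, and has predictable quadratic
variation bounded by $v$, then it exceeds $y$ with probability at most
$\exp(-y^2/(2(by+v)))$. Put $\gamma'=\min\{\gamma,r\}/8$. On a given unit
interval, our martingale oscillates by more than $\gamma'$ with probability at
most $2e^{-c\ell^3}$. A union bound over $\lceil T\rceil$ intervals shows that,
with probability $1-o(1)$,
\[
\log\frac{Q(t)}{Q(s)}\ge\int_s^t\frac{\LL Q}{Q}\,dt'-2\gamma'(t-s+1)
\qquad\text{for all }s\le t\le\zeta\wedge T .
\]
With $Q=R$ and \eqref{LR}, this is (b). Under the hypothesis of (c), \eqref{LH}
gives $\LL Z/Z\ge r-C\varepsilon_0-C/\ell\ge3r/4$ if $\varepsilon_0$ is small.
Taking $Q=Z$ proves (c).

For each integer $j$, the process
$\exp\big(\Pi(t)-\Pi(j)-(e-1)\int_j^tM/N\big)$, $t\ge j$, is a positive
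supermartingale. So, outside an event of probability $(T+1)e^{-\ell^2}$,
\[
\Pi(t)-\Pi(j)\le\ell^2+\frac2N\int_j^tM(s)\,ds
\qquad\text{for all integers }0\le j\le T\text{ and all }t\ge j .
\]
Summing over unit intervals gives
$S(t)\le CN\ell^2+C\int_0^te^{-\mu(t-s)}M(s)\,ds$. By (a) and (b),
$|x(s)|\le CR(t)e^{(\rho+\gamma)(t-s)}$ for $0\le s\le t$. This proves (d).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume $\varepsilon<\Gamma$. Put $T=N^{\Gamma-\varepsilon}$. For a small
$\gamma\in(0,\mu-\rho)$, put $\bar\rho=\rho+\gamma$, $\bar q=1-\bar\rho/\mu$ and
\[
\bar a_0=1-\gamma,\qquad \bar a_{j+1}=\bar q\,\bar a_j-\bar\rho d-\gamma .
\]
As $\gamma\to0$, each $\bar a_j$ tends to $a_j$. We can therefore fix $J\ge1$ and
$\gamma$ so that
\[
\bar a_0,\dots,\bar a_J>0,\qquad \bar a_1+\dots+\bar a_J\ge\Gamma-\varepsilon/2 .
\]
We work on the event of Lemma~\ref{lem:good} and suppose that $\zeta\le T$.

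\medskip\noindent\emph{Claim.} Let $0\le j<J$ and $0<t\le\zeta$, with
$R(t)\le N^{1-\bar a_j}$. Then there is a capture time $t'\in[t-C\ell,t)$ with
$R(t')\le N^{1-\bar a_{j+1}}$.

\medskip
To prove the claim, consider the set
\[
I=\big\{s\in[0,t):\ M_s(s)>\varepsilon_0R(s)\ \text{ or }\ R(s)>\varepsilon_0c_0^2N\big\}.
\]
It contains $0$, because $R(0)\ge c_0^2N$. Choose $s\in I$ with $s>\sup I-1$.
Apply (b) on $[s,\sup I]$ and (c) on $[\sup I,t]$. We get
$R(t)\ge cR(s)e^{r(t-s)/2}$, and hence
\[
t-s\le C\ell,\qquad R(s)\le CN^{1-\bar a_j}.
\]
Since $\bar a_j>0$ and $s\in I$, we must have $M_s(s)>\varepsilon_0R(s)$.

Let $t'$ be the last capture time in $(0,s]$, or $t'=0$ if there is none. On
$[t',s]$, the right side of \eqref{forget} decays exactly at rate $\mu$. Using (d)
at time $t'$, we obtain
\begin{equation}\label{gap}
e^{\mu(s-t')}\le C\ell^2N^{\mu d}\,\frac{\max\{N,R(t')\}}{R(s)} .
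\end{equation}
By (b), $R(t')\le CR(s)e^{\bar\rho(s-t')}$. We insert \eqref{gap}, raised to the
power $\bar\rho/\mu=1-\bar q$. With $w=R(t')/N$, this gives
\[
w\le C\ell^2N^{-\bar q\bar a_j+\bar\rho d}\max\{1,w\}^{1-\bar q}
\le N^{-\bar a_{j+1}}\max\{1,w\}^{1-\bar q}.
\]
Since $\bar a_{j+1}>0$, this excludes $w\ge1$. Hence $w\le N^{-\bar a_{j+1}}$. In
particular $t'\neq0$, so $t'$ is a capture time. Finally, \eqref{gap} gives
$s-t'\le C\ell$. The claim is proved.

\medskip
We apply the claim $J$ times, starting from $t=\zeta$. We find capture times
$s_J<\dots<s_1\le T$ with $s_j-s_{j+1}\le C\ell$. By (a), they satisfy
\[
M(s_j-)\le CN^{1-\bar a_j},\qquad 1\le j\le J .
\]
For each $j$, the captures that satisfy this inequality form a point process whose
predictable intensity is at most $CN^{-\bar a_j}$. We apply the compensation
formula to $s_1$, then to $s_2$, and so on. The expected number of such $J$-tuples
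is at most
\[
T(C\ell)^JN^{-(\bar a_1+\dots+\bar a_J)}\le(C\ell)^JN^{-\varepsilon/2}.
\]
Therefore $\PP(\tau\le T)\le\PP(\zeta\le T)\to0$.
\end{proof}

We also record two bounds that need no restriction on the memory.

\begin{proposition}\label{prop:all}
For every release law and every established $x_0$, we have
$\EE\tau\ge\rho^{-1}\log(c_0|x_0|)$. Moreover, for each fixed $P>0$,
\[
\PP\big(\tau\le N^P\ \text{ and }\ \mathcal C\le c\min\{|x_0|,K\}\big)\to0 .
\]
\end{proposition}

\begin{proof}
At least $c_0|x_0|$ individuals start in a compartment with exit rate $\rho$. So
$\tau$ is at least the maximum of that many independent exponential variables of
rate $\rho$. This gives the first bound.

For the second, work on the event of Lemma~\ref{lem:good} and suppose that
$\tau\le N^P$. Put $n=\varepsilon_0c_0\min\{|x_0|,K\}<R(0)$, and let $c_*\le1$ be
the constant in (c). Let $t$ be the first time at which $R\le c_*n/2$, and let
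$s=\sup\{s'<t:R(s')>n\}$. Then $R(s)\ge n-1$, so the conclusion of (c) fails. On
$(s,t)$ we have $c_*n/2<R\le\varepsilon_0K$. Hence
$M_s>\varepsilon_0c_*n/2$ at some time. It remains to note that
$\mathcal C\ge\sup_tM_s(t)$.
\end{proof}

\subsection{Application to observer-based feedback}

\begin{corollary}\label{cor:observer}
Assume \eqref{H0}, \eqref{H1} and \eqref{H2}. Let $x_0$ be established and
$\rho<\omega\le\delta_s$. Consider a controller with an internal state $\xi$ in a
normed space. Suppose that $\frac{d}{dt}\|\xi\|\le-\omega\|\xi\|$ between
captures, that $\xi$ jumps by at most $CN$ at each capture, and that
\[
\|\xi(0)\|+M_s(0)\le C|x_0|,\qquad 0\le u\le C\|\xi\|+(\delta_s-\omega)M_s .
\]
Then $\PP(\tau\le N^{\omega/\rho-1-\varepsilon})\to0$ for every $\varepsilon>0$.
\end{corollary}

\begin{proof}
We have
$\|\xi(t)\|\le C\big(|x_0|e^{-\omega t}+N\sum_{t_i\le t}e^{-\omega(t-t_i)}\big)$
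and $\dot M_s\le C\|\xi\|-\omega M_s$. For $\mu\in(\rho,\omega)$ we also have
$(1+t)e^{-\omega t}\le Ce^{-\mu t}$. So \eqref{forget} holds with $d=0$. Apply
Theorem~\ref{thm:lower} with $\mu$ close to $\omega$.
\end{proof}

\begin{remark}
Consider the controller of \cite{AB}, and let $\xi$ be its estimate of
$(E,M,Y,F)$. To drive it with captures, replace $M\,dt$ by $N\,d\Pi$ in the
correction term of the observer. Use the positive parts of the estimates in the
mating ratio and in the feedback. Suppose that the observer contracts a quadratic
norm of $\xi$ at a rate $\omega_0$ for all values of the mating ratio, as a linear
matrix inequality of the type used in \cite{AB} ensures. The backstepping law with
parameter $\alpha$ satisfies $u\le C\|\xi\|+(\delta_s-1/\alpha)_+M_s$, because the
rational factors in its formula are bounded. For initial values of order $|x_0|$,
the corollary therefore applies whenever
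$\omega=\min\{\omega_0,\delta_s,1/\alpha\}$ exceeds $\rho$.

The deterministic theorems of \cite{AB} allow every $\alpha>0$ and do not
distinguish this range. The simulations there use $\alpha=90$, which lies outside
it.
\end{remark}

\section{Elimination by dynamic output feedback}\label{sec:upper}

We now show that the law of Section~\ref{sec:law} attains the exponent $\Gamma$.

\begin{theorem}\label{thm:upper}
Assume \eqref{H0}, \eqref{H1} and \eqref{H2}. Let $\mu\in(0,\delta_s]$ and
$d\ge0$. There is $g_0$ such that, for each fixed $g\ge g_0$, the law \eqref{law}
has the following properties.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$, all large $N$ and every $x_0\in\mathbb N^4$,
\[
\EE\tau\le C\log(2+|x_0|)+N^{\Gamma+\varepsilon}.
\]
\item[(ii)] If $d+1/\mu>1/\rho$, then for all large $N$ and every
$x_0\in\mathbb N^4$,
\[
\EE\tau\le C\log(|x_0|+N),\qquad \EE\,\mathcal C\le C(1+d\log N)(|x_0|+N).
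\]
\item[(iii)] If $x_0$ is established and $|x_0|\le N^P$ for a fixed $P$, then
\[
\frac{\log\tau}{\log N}\longrightarrow\Gamma(\mu,d)\qquad\text{in probability as }N\to\infty .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Take $d=0$ and $\mu<\rho$, and let $x_0$ be established with $|x_0|\le CK$. By
Proposition~\ref{prop:all}, the time in (ii) is optimal up to a constant factor.
So is the total release, among laws that eliminate in polynomial time with
probability bounded away from zero. This comparison includes laws that observe the
full state.
\end{remark}

The proof uses three lemmas. In all of them the law is \eqref{law} with
$g\ge g_1$, and $\rho'\in(0,\rho)$ is fixed. The first lemma says that the
population declines as long as the sterile males outnumber it enough.

\begin{lemma}\label{lem:descent}
There are $C_1,\Theta\ge1$, independent of $g$, with the following property. Let
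$0<n'\le n$ and $T=\log(C_1n/n')/\rho'$, and let $B$ satisfy
\begin{equation}\label{protect}
B\ge\Theta n,\qquad Bk(T)\ge\Theta n' .
\end{equation}
Let $\sigma$ be a stopping time such that $|x(\sigma)|\le n$ and
$M_s(\sigma+t)\ge Bk(t)$ for all $t\ge0$. Then, with conditional probability at
least $1/2$,
\begin{equation}\label{envelope}
|x(\sigma+t)|\le C_1ne^{-\rho't}\qquad\text{for all }t\in[0,T].
\end{equation}
On this event $|x(\sigma+T)|\le n'$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:linear}(i) with a rate between $\rho'$ and $\rho$. We obtain
a form $z$ and constants $C_1,\theta\ge1$ such that $|x|\le z\le C_1|x|/2$, and
$\LL z\le-\rho'z$ whenever $p\le1/\theta$. Put $\Theta=\theta C_1$. The inequality
$Bk(t)\ge\theta C_1ne^{-\rho't}$ holds at $t=0$ and at $t=T$. Since $\log k$ is
concave, it holds on $[0,T]$. Hence $p\le1/\theta$ on $[0,T]$ until
$e^{\rho't}z(\sigma+t)$ first exceeds $C_1n$. Up to that time, this process is a
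nonnegative supermartingale that starts below $C_1n/2$. The maximal inequality
concludes the proof.
\end{proof}

Put $C_2=\max\{2e^{2\beta_E},\Theta\}$. The second lemma bounds the probability of
new captures from below.

\begin{lemma}\label{lem:capture}
Fix an integer $m\ge1$ and a constant $A\ge1$. Suppose that, at a stopping time
$\sigma$, we have $n:=|x(\sigma)|\in[\ell^3,AN]$ and $h_1\le\ell^2$. Then, with
conditional probability at least $c(n/N)^m$, there are at least $m$ captures in
$(\sigma,\sigma+1]$ and $|x|\le C_2n$ throughout this interval.
\end{lemma}

\begin{proof}
Take $\sigma=0$. Since $Y\le\Lambda M+\ell^2$, we have $E+M+F\ge2c_3n$ at time
$0$, for a constant $c_3>0$. By \eqref{H2}, $n\le AK/c_0$. So we can choose
$c_4\in(0,c_3]$ with $c_4n\le K/2$. Let $\sigma_1$ be the first time at which
$E+M\ge c_4n$.

We show that $\PP(\sigma_1\le1/2)\ge1/2$ if $c_4$ is small. If $\sigma_1>0$, then
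$F(0)\ge c_3n$. With probability at least $3/4$, at least $c_5n$ of these females
are alive at time $1/2$, where $c_5=c_3e^{-\delta_F}/2$. Before $\sigma_1$ we have
$\LL(E+M)\ge\beta_EF/2-Cc_4n$. Dynkin's formula at time $\sigma_1\wedge\frac12$
gives
\[
c_4n+1\ge\frac{\beta_Ec_5n}{4}\Big(\PP(\sigma_1>\tfrac12)-\frac14\Big)-Cc_4n ,
\]
which proves the assertion.

Each individual in $E$ or $M$ at time $\sigma_1$ is caught, as a male, before
$\sigma_1+1/2$ with probability at least $c/N$. These events depend on different
clocks and are independent. Since $n\le AN$, the binomial formula shows that at
least $m$ of them occur with probability at least $c(n/N)^m$.

Finally, $|x|$ increases only by oviposition, at a rate at most $\beta_E|x|$. As
$e^y-1\le2y$ on $[0,1]$, the process $\exp(e^{-2\beta_Et}|x(t)|)$ is a
supermartingale. Hence $|x|$ exceeds $C_2n$ on $[0,1]$ with probability at most
$e^{-n}\le e^{-\ell^3}$. This is negligible compared with $(n/N)^m$.
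\end{proof}

By \eqref{LH} and \eqref{LW}, the function $V=W/N+H$ satisfies
\begin{equation}\label{LV}
\LL V\le-2c_6V+c_6A_0
\end{equation}
for some constants $c_6>0$ and $A_0\ge1$. On the set $\mathcal B=\{V\le A_0\}$ we
have $H\le A_0$ and $|x|+S\le A_1N$, for a constant $A_1\ge2$. Suppose that the
process is in $\mathcal B$ at a stopping time, which we take as the origin of
time. Let $\tau'$ be the first time from then on at which $x=0$ or $h_1>\ell^2$.
The third lemma produces a capture at a low population level.

\begin{lemma}\label{lem:entry}
Let $\varepsilon_1\in(0,1/2)$ be a sufficiently small constant, and start from
$\mathcal B$. With probability at least $c$, within a time $C\ell$, either $\tau'$
occurs or there is a capture that leaves $|x|\le\varepsilon_1N$.
\end{lemma}

\begin{proof}
Let $\sigma$ be the first time at which a new capture occurs or
$|x|\ge\varepsilon_1N$. Before $\sigma$, \eqref{law} gives
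$M_s(t)\le gA_1N^{1+\mu d}e^{-\mu t}$. So $M_s\le1$ on $[t_*,\sigma)$, where
$t_*=C_*\ell$ and $C_*$ is a large constant. Let $\sigma'$ be the first time
$t\ge t_*$ at which $Z\le n_*$, where $n_*$ is another large constant.

The jumps of $Z$ are bounded and have total rate at most $CZ$. By \eqref{LH} and
\eqref{H2}, on $[t_*,\sigma\wedge\sigma')$ we have
\[
\LL\log Z\ge\frac{\LL Z-C}{Z}\ge r-C\varepsilon_1-\frac{C(1+H)}{n_*}
\ge\frac r2-\frac{C(1+H)}{n_*} .
\]
Also $\EE H(t)\le C$ for all $t$, by \eqref{LH}. We apply Dynkin's formula on the
event $\{\sigma\wedge\sigma'>t_*\}$, between $t_*$ and
$\sigma\wedge\sigma'\wedge2t_*$. This gives
\[
\frac{rt_*}{2}\,\PP(\sigma\wedge\sigma'>2t_*)\le\log(CN)+\frac{Ct_*}{n_*} .
\]
For $C_*$ and $n_*$ large, it follows that
$\PP(\sigma\wedge\sigma'\le2t_*)\ge1/2$. There are three cases at time
$\sigma\wedge\sigma'$.

\emph{Case 1: $\sigma'<\sigma$.} Then $E+Y+F\le Cn_*$. With probability at least
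$c$, each of these individuals dies within one unit of time, before any of its
other clocks rings. At most $N$ males remain, and with probability at least $1/2$
they all die within a time $C\ell$.

\emph{Case 2: $\sigma\le\sigma'$ and $\sigma$ is the time of a new capture.} Then
$|x(\sigma)|<\varepsilon_1N$, as required.

\emph{Case 3: $\sigma\le\sigma'$ and $\varepsilon_1N\le|x(\sigma)|\le A_1N$.} As
long as $\tau'$ has not occurred, the hypothesis $h_1\le\ell^2$ of
Lemma~\ref{lem:capture} holds. Put $n=C_2A_1N$ and $n'=\varepsilon_1N/C_2$. The
time $T$ of Lemma~\ref{lem:descent} is then a constant, and $k(T)\ge e^{-\mu T}$.
So we can fix $m$ such that $B=me^{-\mu}N$ satisfies \eqref{protect}.

By Lemma~\ref{lem:capture}, with probability at least $c$, there are $m$ captures
within one unit of time and the $m$-th leaves $|x|\le n$. If it leaves
$|x|\le\varepsilon_1N$, we are done. Otherwise we apply Lemma~\ref{lem:descent} at
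this capture, which is allowed because $k(t+1)\ge e^{-\mu}k(t)$. Since $|x|$ moves
by unit steps, it reaches $\lfloor n'\rfloor$ within time $T$ with probability at
least $1/2$. Lemma~\ref{lem:capture} with $m=1$ then gives, with probability at
least $c$, a capture that leaves $|x|\le C_2n'=\varepsilon_1N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In Steps 1 and 2 we start from $\mathcal B$ and bound $\PP(\tau'\le C\ell)$ from
below.

\medskip\noindent\emph{Step 1: the case $d+1/\mu>1/\rho$.}
Choose $\rho'<\rho$ with $d+1/\mu>1/\rho'$, and put $g_0=\Theta g_1$. Call a
capture \emph{low} if $|x|\le g_1N$ just before it. At a low capture, apply
Lemma~\ref{lem:descent} with $n=g_1N$, $n'=1/2$ and $B=gN$. Here
$T=\ell/\rho'+O(1)$, so $\mu(T-D)_+\le(1-c)\ell$ and $Nk(T)\to\infty$. Thus
\eqref{protect} holds. With probability at least $1/2$, the bound \eqref{envelope}
holds and the population is extinct at time $T$ after the capture. The capture
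given by Lemma~\ref{lem:entry} is low. Therefore
\begin{equation}\label{p1}
\PP(\tau'\le C\ell)\ge c .
\end{equation}

\medskip\noindent\emph{Step 2: the case $d+1/\mu\le1/\rho$.}
Put $g_0=g_1$. We have $\mu\ge\rho$, so $q'=1-\rho'/\mu\in(0,1)$ for every
$\rho'<\rho$. Let $a_j'$ and $\Gamma'$ be defined by \eqref{Gamma} with $\rho'$ in
place of $\rho$. Since $(a'_j)_+\le(q')^j$, dominated convergence gives
$\Gamma'\to\Gamma$ as $\rho'\to\rho$. Fix $\rho'$ with
$\Gamma'\le\Gamma+\varepsilon/2$. Define
\[
C_3=\log(C_1C_2),\qquad L_0=\ell,\qquad L_{j+1}=q'L_j-\rho'D+C_3 .
\]
Take $\varepsilon_1=e^{-L_*}$ small enough for Lemma~\ref{lem:entry}, with
$L_*\ge\max\{\log\Theta,\,2C_3/(1-q')\}$. Let $J$ be the first index with
$L_J\le L_*$. For $j<J$ we have $L_{j+1}\le\frac{1+q'}2L_j$, so $J\le C\log\ell$.
Moreover $L_j\le a_j'\ell+C$. Hence
\begin{equation}\label{sumL}
\sum_{1\le j<J}L_j\le\Gamma'\ell+C\log\ell .
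\end{equation}
Put $n_j=Ne^{-L_j}$ for $j<J$, and $n_J=\varepsilon_1N$. Then
$1=n_0<n_1<\dots<n_J$, and $n_j\ge cN^{1-q'}$ for $j\ge1$.

Suppose that a capture leaves $|x|\le n_{j+1}$, where $0\le j<J$. We apply
Lemma~\ref{lem:descent} with $B=N$, $n=n_{j+1}$ and $n'=n_j/C_2$. The
corresponding time is
\[
T_j=\frac{C_3+\log(n_{j+1}/n_j)}{\rho'}\le\frac{C_3+L_j-L_{j+1}}{\rho'}=D+\frac{L_j}{\mu}.
\]
So $Nk(T_j)\ge n_j\ge\Theta n'$. Also $N\ge\Theta\varepsilon_1N\ge\Theta n$. Thus
\eqref{protect} holds.

If $j=0$, then $n'<1$, and extinction follows within time $T_0$ with probability
at least $1/2$. Now let $j\ge1$. If the capture already leaves $|x|\le n_j$, we
pass directly to the next index. Otherwise $|x|$ reaches $\lfloor n'\rfloor$
within time $T_j$ with probability at least $1/2$. If $\tau'$ has not occurred by
then, Lemma~\ref{lem:capture} with $m=A=1$ gives a capture that leaves
$|x|\le n_j$. This takes at most one more unit of time and has probability at
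least $ce^{-L_j}$, with $c$ independent of $j$.

We begin with Lemma~\ref{lem:entry} and run through $j=J-1,\dots,0$. These stages
last at most $\sum_j(T_j+1)\le(\ell+JC_3)/\rho'+J\le C\ell$. By \eqref{sumL},
\begin{equation}\label{p2}
\PP(\tau'\le C\ell)\ge c^{J}\exp\Big(-\sum_{1\le j<J}L_j\Big)\ge\ell^{-C}N^{-\Gamma'} .
\end{equation}

\medskip\noindent\emph{Step 3: the mean elimination time.}
On $\mathcal B$ we have $h_1\le A_0$. By \eqref{cone}, the probability that $h_1$
exceeds $\ell^2$ within a time $C\ell$ is smaller than every negative power of
$N$. So, from $\mathcal B$, extinction occurs within a time $T_*=C\ell$ with
probability at least $\pi_N$, where $\pi_N$ is half the right side of \eqref{p1}
or \eqref{p2}.

We conclude with a standard Foster--Lyapunov argument (see \cite{MT}). By
\eqref{LV}, $e^{c_6t}V$ is a supermartingale until the process enters
$\mathcal B$. From a state with $V=V_0$, the entrance time therefore exceeds $t$
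with probability at most $V_0e^{-c_6t}$, and its mean is at most $C\log(2+V_0)$.
Let $\sigma_1$ be the first entrance time, and let $\sigma_{i+1}$ be the first
time $t\ge\sigma_i+T_*$ at which the process is in $\mathcal B$. By \eqref{LV},
the conditional mean of $V(\sigma_i+T_*)$, given the past at $\sigma_i$, is at most
$A_0$. So the conditional mean of $\sigma_{i+1}-\sigma_i$ is at most $T_*+C$.
Since $\PP(\tau>\sigma_i)\le(1-\pi_N)^{i-1}$, we obtain
\[
\EE\tau\le\EE\sigma_1+\sum_{i\ge1}\EE\big[(\sigma_{i+1}-\sigma_i)\one_{\{\tau>\sigma_i\}}\big]
\le C\log(2+|x_0|)+\frac{C\ell}{\pi_N}.
\]
This proves (i) and the first bound in (ii).

\medskip\noindent\emph{Step 4: the total release.}
Assume $d+1/\mu>1/\rho$. We group the low captures into rounds. A round opens at a
low capture that belongs to no earlier round. It closes at the first time $t$
after its opening at which $|x|>C_1g_1Ne^{-\rho't}$. By Step 1, each round has
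conditional probability at least $1/2$ of never closing. So the mean number of
rounds is at most $2$. The capture intensity is at most $|x|/N$, so each round
contains at most $1+C_1g_1/\rho'$ captures in conditional mean. The mean number of
low captures is therefore bounded, that is,
\[
\EE\int_0^\infty M\one_{\{|x|\le g_1N\}}\,dt\le CN .
\]
Integrating \eqref{LW} up to $\tau$ now gives
\[
N\,\EE\Pi(\infty)=\EE\int_0^\tau M\,dt\le C\,\EE\int_0^\tau W\,dt
\le C\big(1+|x_0|+\EE\tau+N\big)\le C(|x_0|+N).
\]
Each capture causes the release of
$gN\big(1+\int_0^\infty(\dot k+\delta_sk)\big)=gN\delta_s(D+1/\mu)$ males in
total. This proves the second bound in (ii).

\medskip\noindent\emph{Step 5: the exponent.}
The upper bound in (iii) follows from (i) and Markov's inequality. If $\Gamma>0$,
the lower bound follows from Theorem~\ref{thm:lower}, since \eqref{law} implies
\eqref{forget}. If $\Gamma=0$, it suffices to note that $\PP(\tau\ge1)\to1$,
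because $F(0)\ge c_0^2N$.
\end{proof}

\subsection{Numerical values}

The parameters of \cite{AB} give $\rho=\delta_F=0.04$ and $\delta_s=0.12$ per day.
The table evaluates \eqref{Gamma} and Theorem~\ref{thm:upper} for an established
population of polynomial size. It does not report simulations.
\begin{center}
\begin{tabular}{llll}
\hline
Law & $\mu$ (day$^{-1}$) & $d$ (days) & Elimination time\\
\hline
$u=gM$, driven by captures & $0.12$ & $0$ & $N^{2+o(1)}$\\
slower fading & $0.06$ & $0$ & $N^{1/2+o(1)}$\\
fading slower than the females & $<0.04$ & $0$ & $O(\log N)$\\
stop after $5\log N$ days without a capture & $0.12$ & $5$ & $N^{26/45+o(1)}$\\
stop after $10\log N$ days without a capture & $0.12$ & $10$ & $N^{4/15+o(1)}$\\
stop after $d\log N$ days without a capture & $0.12$ & $>50/3$ & $O(\log N)$\\
\hline
\end{tabular}
\end{center}
For stopping rules, \eqref{threshold} shows that the critical duration of the
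releases after the last capture is, to leading order,
\[
D_*=\Big(\frac1\rho-\frac1{\delta_s}\Big)\log N .
\]
If the traps catch one wild male in ten thousand per day, this leading term is
about $150$ days. We have not estimated the lower-order terms, which depend on the
gain.

\section{Conclusion}

Under assumptions \eqref{H0}, \eqref{H1} and \eqref{H2}, we have found how much
memory a SIT feedback needs when its data are trap captures. With a large gain,
every law in the family \eqref{law} reduces the mean population to order $N$, the
size at which captures become rare. What happens next depends on the comparison
between $d+1/\mu$ and $1/\rho$. With a shorter memory, the elimination of an
established population takes a positive power of $N$, and no nonlinear law
satisfying the same bound \eqref{forget} has a smaller exponent. With a longer
memory, the time is logarithmic.

This adds a requirement to observer design. If both the estimate and the release
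law forget a capture faster than the longest-lived stage declines, quick
elimination is impossible, however well the deterministic loop converges.

The results are asymptotic in $N$, and the constants in the proofs are far from
optimal. The model is spatially homogeneous and has no immigration. The sterile
males are treated as a continuous quantity, and the upper bound assumes an
immediate response to each capture. We have not studied how the threshold changes
when these assumptions are removed.

\end{document}
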